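# Quadratic Termination of the Variable Metric Method for Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the BFGS variable metric method for multiobjective optimization problems (MOPs) keeps the quadratic termination property of the scalar BFGS method. The objectives are strongly convex quadratics with a common Hessian, and the line search is exact. We prove that the method terminates in every dimension if and only if there are at most two objectives, and that it terminates for every number of objectives if and only if there are at most two variables. For two objectives in $\mathbb R^n$, it needs at most $2n-1$ iterations apart from finitely many jumps of the weights between $(1,0)$ and $(0,1)$, and $2n-1$ is attained. Nonterminating runs are constructed for three objectives in $\mathbb R^6$, and for an open set of problems with four objectives in $\mathbb R^3$. These runs converge superlinearly but have no order greater than one, although the initial matrix is arbitrarily close to the Hessian.

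**Keywords** Multiobjective optimization · Variable metric method · BFGS update · Quadratic termination

**Mathematics Subject Classification** 90C29 · 90C53

## 1 Introduction

Consider the simultaneous minimization of $m$ smooth functions of $n$ variables:
$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)).\t\tag{MOP}$$
Descent methods look for a Pareto optimum of (MOP) without fixing weights for the objectives beforehand. The steepest descent method [1] uses only gradients. The Newton method [2] and the quasi-Newton methods [3, 4] attach a matrix to each objective. Cheaper subproblems result when all objectives share one matrix [5–8].

In the method VMM-BFGS of Chen, Li and Yang [6], a dual problem supplies weights $\lambda^k$ at each iteration. The line search and the BFGS update are then both applied to $\sum_i\lambda_i^kF_i$. Thus each iteration is a scalar BFGS iteration for a function that changes with $k$. In [6, Table 2], the average number of iterations is $2.00$ on every instance of the test problem JOS1. That problem has the form
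$$F_i(x)=\tfrac12(x-z_i)^{\mathrm T}A(x-z_i),\qquad i=1,\dots,m,\tag{QMOP}$$
with $A$ symmetric positive definite. Up to additive constants, these are exactly the strongly convex problems for which a model with one common matrix can be exact.

For $m=1$, variable metric methods with exact line search solve (QMOP) in at most $n$ iterations [9, 10]. This quadratic termination survives several modifications of the algorithm [11, 12], and it underlies the $n$-step quadratic convergence of these methods on general functions [13, 14]. This leads to the following question: *does VMM-BFGS with exact line search terminate on (QMOP)?*

The closest multiobjective result known to us is [15, Theorem 4.3], where a Newton-type method solves strongly convex quadratic problems in one iteration. That method is given the Hessians. The quasi-Newton results in [3–8] concern convergence and asymptotic rates, and do not decide the question.

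We show that the answer depends on $m$ and $n$ as in Table 1.

| | $n\le2$ | $n=3$ | $n=4,5$ | $n\ge6$ |
|---|---|---|---|---|
| $m\le2$ | yes | yes | yes | yes |
| $m=3$ | yes | yes | open | no |
| $m\ge4$ | yes | no | no | no |

**Table 1** Does the method terminate for all data?

In the negative cases, $n$-step quadratic convergence fails as well. The counterexamples also apply to BFGS methods with one matrix per objective.

Sect. 2 fixes notation, and Sect. 3 describes one iteration geometrically. Sect. 4 proves convergence and the positive entries of Table 1. Sect. 5 proves the negative entries. Sect. 6 contains conclusions and the remaining questions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The relations $\prec$ and $\preceq$ refer to the positive semidefinite order. For a unit vector $u$, let $\Pi_u=I-uu^{\mathrm T}$. The unit simplex of $\mathbb R^m$ is $\Delta_m$. For (QMOP), put
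$$P=\operatorname{conv}\{z_1,\dots,z_m\},\qquad N(p)=\{u:u^{\mathrm T}(z-p)\le0\ \ \forall z\in P\}\quad(p\in P).$$

**Definition 1** A point $x$ is *Pareto optimal* if no $y$ satisfies $F(y)\le F(x)$ componentwise and $F(y)\ne F(x)$. It is *Pareto critical* if $\sum_i\lambda_i\nabla F_i(x)=0$ for some $\lambda\in\Delta_m$.

The function $\sum_i\lambda_iF_i$ has the unique minimizer $\sum_i\lambda_iz_i$. Hence $P$ is both the set of Pareto critical points and the set of Pareto optima of (QMOP).

We use the following case of Tychonoff's fixed point theorem.

**Lemma 1** [16] *Let $X$ be a countable product of nonempty compact convex subsets of Euclidean spaces, with the product topology. Then every continuous map from $X$ to $X$ has a fixed point.*

## 3 Variable Metric Method with Exact Line Search

Write $H_k=B_k^{-1}$ for the inverse of the common matrix. The following algorithm is VMM-BFGS [6] with zero tolerance and an arbitrary initial matrix, and with the aggregated line search carried out exactly.

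**Algorithm 1** Given $x_0$ and $H_0\succ0$, for $k=0,1,\dots$:

1. Choose $\lambda^k\in\Delta_m$ so that $g_k=\sum_i\lambda_i^k\nabla F_i(x_k)$ minimizes $g_k^{\mathrm T}H_kg_k$. If $g_k=0$, stop.
2. Put $d_k=-H_kg_k$ and $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ minimizes $\sum_i\lambda_i^kF_i(x_k+\alpha d_k)$.
3. With $s_k=x_{k+1}-x_k$ and $y_k=\sum_i\lambda_i^k(\nabla F_i(x_{k+1})-\nabla F_i(x_k))$, put
$$H_{k+1}=\Big(I-\frac{s_ky_k^{\mathrm T}}{s_k^{\mathrm T}y_k}\Big)H_k\Big(I-\frac{y_ks_k^{\mathrm T}}{s_k^{\mathrm T}y_k}\Big)+\frac{s_ks_k^{\mathrm T}}{s_k^{\mathrm T}y_k}.$$

The algorithm *terminates after $k$ iterations* if $x_k$ is the first iterate in $P$.

**Remark 1** Optimality of $\lambda^k$ gives $\nabla F_i(x_k)^{\mathrm T}d_k\le g_k^{\mathrm T}d_k<0$ for all $i$. On (QMOP) it follows that
$$F_i(x_{k+1})-F_i(x_k)\le\tfrac12\alpha_k\nabla F_i(x_k)^{\mathrm T}d_k,$$
so every objective decreases. Moreover, all objectives produce the same secant pair $(s_k,As_k)$. Thus BFGS methods with one matrix per objective [3, 4] generate the same iterates, if they start from equal matrices and use these step sizes.

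The substitution $x\mapsto A^{1/2}x$, $z_i\mapsto A^{1/2}z_i$, $H_k\mapsto A^{1/2}H_kA^{1/2}$ maps runs of Algorithm 1 to runs for a problem with Hessian $I$. **Unless stated otherwise, we therefore take $A=I$ and let $H_0\succ0$ be arbitrary.** Conversely, each such run is the image of a run with Hessian $A=H_0$ and the initialization $B_0=I$ used in [6].

Put $p_k=\sum_i\lambda_i^kz_i$ and $D_k=I-H_k$, so that $g_k=x_k-p_k$. For a symmetric $D\prec I$ and a unit vector $u$, define
$$W(D,u)=(I-\Pi_uD\Pi_u)^{-1}\Pi_uDu.$$
The inverted matrix is positive definite and fixes $u$. Hence $W(D,u)\perp u$.

**Lemma 2** *Let $H_k\succ0$. Then $x_k\notin P$ if and only if*
$$x_k=p+t\,\big(u+W(D_k,u)\big)\quad\text{with }p\in P,\ u\in N(p),\ \|u\|=1,\ t>0.\tag{1}$$
*For any such representation, $p=p_k$, the vector $H_kg_k$ is a positive multiple of $u$, and*
$$x_{k+1}=x_k-tu,\qquad D_{k+1}=\Pi_uD_k\Pi_u.\tag{2}$$

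*Proof* The point $p_k$ minimizes $(x_k-p)^{\mathrm T}H_k(x_k-p)$ over $P$. It is therefore the unique $p\in P$ with $H_k(x_k-p)\in N(p)$.

Let $g=tu+v$ with $v\perp u$. Then
$$\Pi_uH_kg=(I-\Pi_uD_k\Pi_u)v-t\,\Pi_uD_ku.$$
So $H_kg$ is a multiple $cu$ of $u$ exactly when $v=tW(D_k,u)$. In that case, if $g\neq0$, then $ct=g^{\mathrm T}H_kg>0$. This proves everything except (2).

The weighted sum equals $\frac12\|x-p_k\|^2$ plus a constant, so the exact step is $-tu$. Since $y_k=s_k$, the update is $H_{k+1}=\Pi_uH_k\Pi_u+uu^{\mathrm T}$. ∎

In particular, the iterates depend on the $z_i$ only through $P$. We write $u_k,t_k$ for the quantities in (1), and put $w_k=W(D_k,u_k)$. Then
$$x_{k+1}=p_k+t_kw_k.\tag{3}$$

As in the scalar theory (cf. [11]), we keep track of a subspace on which the matrix is correct. Define
$$K_0=\{0\},\qquad K_{k+1}=(K_k\cap u_k^\perp)\oplus\mathbb Ru_k.$$
The dimension increases by one if $u_k\perp K_k$, and is unchanged otherwise.

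**Lemma 3** *We have $D_kK_k=\{0\}$. For $k\ge1$,*
$$v^{\mathrm T}H_kg_k=v^{\mathrm T}(p_{k-1}-p_k)\qquad\forall v\in K_k.\tag{4}$$

*Proof* The first assertion follows from (2) by induction. If $v\in K_{k-1}\cap u_{k-1}^\perp$, then
$$t_{k-1}v^{\mathrm T}w_{k-1}=v^{\mathrm T}g_{k-1}=v^{\mathrm T}H_{k-1}g_{k-1}=0.$$
Since also $w_{k-1}\perp u_{k-1}$, we have $w_{k-1}\perp K_k$. For $v\in K_k$, equation (3) now gives $v^{\mathrm T}H_kg_k=v^{\mathrm T}g_k=v^{\mathrm T}(p_{k-1}-p_k)$. ∎

If $P$ is a point, (4) shows that $\dim K_k$ increases at every iteration. This is the classical termination after at most $n$ iterations. When $p_k$ moves, a direction on which the matrix was correct can be lost.

## 4 Convergence Analysis and Finite Termination

### 4.1 Global Superlinear Convergence

Choose $0<a\le1\le b$ with $aI\preceq H_0\preceq bI$. By (2), every $H_k$ satisfies the same bounds. Put $C=\|D_0\|_F^2/(2a^2)$. The next proof adapts the classical Frobenius norm argument for BFGS [10, 17].

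**Theorem 1** *For $k\ge1$,*
$$\operatorname{dist}(x_k,P)\le\|x_k-p_{k-1}\|\le(C/k)^{k/2}\operatorname{dist}(x_0,P).\tag{5}$$
*If the run is infinite, then $x_k$ and $p_k$ converge to the same $x^*\in P$, and*
$$t_{k+1}=o(t_k),\qquad x_k-x^*=\sum_{j\ge k}t_ju_j=t_k\,(u_k+o(1)).\tag{6}$$
*In particular, the convergence is Q-superlinear.*

*Proof* By (2),
$$\|D_k\|_F^2-\|D_{k+1}\|_F^2\ge2\|\Pi_{u_k}D_ku_k\|^2\ge2a^2\|w_k\|^2.$$
Thus $\sum_k\|w_k\|^2\le C$. For $z\in P$ we have $u_k^{\mathrm T}(x_k-z)\ge u_k^{\mathrm T}(x_k-p_k)=t_k$, so
$$t_k\le\operatorname{dist}(x_k,P).\tag{7}$$
By (3), $\|x_{k+1}-p_k\|\le\|w_k\|\operatorname{dist}(x_k,P)$. Induction and the arithmetic–geometric mean inequality give (5).

The same estimates give $t_{k+1}\le\|w_k\|t_k=o(t_k)$. Together with (2) and (3), this proves the remaining assertions. ∎

### 4.2 Termination for Two Objectives

Let $m=2$ and $e=z_1-z_2\ne0$. We call iteration $k\ge1$ a *jump* if $\{\lambda^{k-1},\lambda^k\}=\{(1,0),(0,1)\}$.

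**Theorem 2** *Let $m=2$ and $z_1\ne z_2$.*

(i) *The number $J$ of jumps is finite, and Algorithm 1 terminates after at most $2n-1+J$ iterations.*

(ii) *For every $n$, some run has no jump and takes exactly $2n-1$ iterations.*

*Proof* (i) In an infinite run $p_k$ converges, so $J$ is always finite.

Put $K_k'=K_k\cap e^\perp$. By (4), $u_k\perp K_k'$, and hence $K_k'\subset K_{k+1}'$. Therefore
$$\phi_k=\dim K_k+\dim K_k'$$
is nondecreasing, with $\phi_0=0<\phi_1$ and $\phi_k\le2n-1$.

Suppose that $\phi_{k+1}=\phi_k$. Then $u_k^{\mathrm T}e\ne0$, since otherwise $u_k\in K_{k+1}'\setminus K_k'$. Also $u_k\not\perp K_k$, so (4) gives $p_k\ne p_{k-1}$ and $K_k\ne K_k'$. There are two cases.

- If $u_{k-1}^{\mathrm T}e\ne0$, then $p_{k-1}$ and $p_k$ are distinct endpoints of $P$. So iteration $k$ is a jump.
- If $u_{k-1}^{\mathrm T}e=0$, then $\dim K_k>\dim K_k'\ge\dim K_{k-1}'+1\ge\dim K_{k-1}$. So $\phi_k\ge\phi_{k-1}+2$.

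Thus an iteration that does not raise $\phi$ is either a jump or directly follows an iteration that raises $\phi$ by at least two. After $k$ iterations we get $k-J\le\phi_k\le2n-1$.

(ii) By induction on $n$, we construct a run of $2n-1$ iterations such that $0\prec H_0\prec I$ and $p_k$ is not an endpoint of $P$ for odd $k$. For $n=1$, take $x_0\notin P$ and $H_0=1/2$.

Let $(\bar x,\bar H)$ start such a run in $\mathbb R^{n-1}$, which we identify with $\mathbb R^{n-1}\times\{0\}$. We prepend two iterations. Put $\bar D=I-\bar H$ and $G=\bar D^{-1}\bar H$. The matrix $G$ is symmetric positive definite. So we can choose $p$ in the relative interior of $P$ such that $v=\bar x-p$ satisfies $e^{\mathrm T}Gv\ne0$. Let $p'$ be the endpoint of $P$ with $\Delta:=v^{\mathrm T}G(p-p')>0$. Put $t=(\Delta+v^{\mathrm T}Gv)^{1/2}$ and
$$x_1=\begin{pmatrix}\bar x\\t\end{pmatrix},\qquad D_1=\begin{pmatrix}\bar D&\bar Hv/t\\v^{\mathrm T}\bar H/t&\ v^{\mathrm T}\bar H\bar D^{-1}\bar Hv/t^2\end{pmatrix}.$$
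The Schur complement of $\bar H$ in $H_1=I-D_1$ is $1-v^{\mathrm T}Gv/t^2>0$, so $H_1\succ0$. Apply Lemma 2 with this $p$ and $t$ and the last coordinate vector. It gives $p_1=p$, $x_2=\bar x$ and $H_2=\operatorname{diag}(\bar H,1)$. From there on, the run is the given one.

The matrix $D_1$ is positive semidefinite, and its kernel is spanned by $(-Gv,t)$. Let $u$ be this vector normalized. Then $u\in N(p')$. By the choice of $t$, the vector $v'=x_1-p'$ is orthogonal to $u$, and so is $H_1v'$. Put
$$x_0=x_1+su,\qquad D_0=D_1+\tfrac12uu^{\mathrm T}+s^{-1}\big(H_1v'u^{\mathrm T}+uv'^{\mathrm T}H_1\big).$$
For large $s$ we have $0\prec D_0\prec I$. Moreover, $\Pi_uD_0\Pi_u=D_1$ and $sW(D_0,u)=v'$. By Lemma 2, one iteration leads from $(x_0,D_0)$ to $(x_1,D_1)$. ∎

**Remark 2** Projection onto $P$ is nonexpansive in the norm defined by $H_k$. By (5), a jump at iteration $k$ therefore requires
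$$\|z_1-z_2\|\le\sqrt{b/a}\,(C/k)^{k/2}\operatorname{dist}(x_0,P).$$
This bounds $J$ explicitly, and gives $J=0$ when $x_0$ is close enough to $P$.

**Example 1** Let $z_1=(0,0)$, $z_2=(-7,0)$, $H_0=\operatorname{diag}(5/12,5/24)$ and $x_0=(-17,40)$. The successive weights are $(0,1)$, $(6/7,1/7)$ and $(1,0)$. The iterates are $x_1=(1,4)$, $x_2=(1,0)$ and $x_3=(0,0)$. So this problem in two variables takes three iterations.

### 4.3 Termination in Low Dimensions

Let $G_k$ be the face of $P$ on which $z\mapsto u_k^{\mathrm T}z$ is maximal. It contains $p_k$.

**Lemma 4** *Suppose that the run is infinite, and translate so that $x^*=0$. For all large $k$:*

(a) *$0\in G_k$ and $u_k^{\mathrm T}x_{k+1}=0$;*

(b) *$u_{k-1}^{\mathrm T}x_{k+1}=-t_ku_{k-1}^{\mathrm T}u_k\le0$, with equality if $p_k\in G_{k-1}$;*

(c) *$x_k$ is not an eigenvector of $H_k$.*

*Proof* The polytope $P$ has finitely many faces, and $p_k\to0$. Hence $0\in G_k$ for large $k$. Then $u_k\in N(0)$ and $u_k^{\mathrm T}p_k=0$, and (3) gives (a).

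The identity in (b) follows from (a) and (2). By (4), $u_{k-1}^{\mathrm T}H_kg_k=u_{k-1}^{\mathrm T}(p_{k-1}-p_k)$. This number is nonnegative, and it is zero if $p_k\in G_{k-1}$.

By (6), $x_k\in N(0)$. If $x_k$ were an eigenvector of $H_k$, then $H_kx_k\in N(0)$. This would give $p_k=0$ and $x_{k+1}=0\in P$, a contradiction. ∎

**Theorem 3** *Algorithm 1 terminates if $n\le2$, and also if $m=n=3$.*

*Proof* Suppose that the run is infinite with $x^*=0$, and let $k$ be large. The nonzero vector $x_{k+1}$ is orthogonal to the eigenvector $u_k$ of $H_{k+1}$. This is impossible for $n=1$, and it contradicts Lemma 4(c) for $n=2$.

Let $m=n=3$. The cases in which $P$ is a point or a segment are already settled, so let $P$ be a triangle. If $p_k\in G_{k-1}$, then $u_{k-1},u_k,x_{k+1}$ are pairwise orthogonal by Lemma 4. The first two lie in $K_{k+1}$, so $x_{k+1}$ is again an eigenvector of $H_{k+1}$. Hence $G_k\not\subset G_{k-1}$ for all large $k$.

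Since all these faces contain $0$, none of them is $\{0\}$ or $P$. So $0$ is a vertex of $P$, and $G_k$ alternates between the two edges at $0$.

Pass to a subsequence of even $k$ along which $u_{k+j}\to v_j$ for $j=0,\dots,4$. By (6) and Lemma 4,
$$v_j^{\mathrm T}v_{j+1}=0,\qquad v_{j-1}^{\mathrm T}v_{j+1}\le0.$$
Let $h$ be a unit normal of the plane of $P$. Write $v_j=r_jf_j+\zeta_jh$ with $r_j\ge0$, where $f_j=f_{j+2}$ is the outer unit normal of the corresponding edge within that plane. With $\kappa=f_0^{\mathrm T}f_1$, the relations become
$$\zeta_j\zeta_{j+1}=-\kappa r_jr_{j+1},\qquad r_{j-1}r_{j+1}+\zeta_{j-1}\zeta_{j+1}\le0.$$

Suppose that $\zeta_j\ne0$ for some $j\in\{1,3\}$. From
$$\zeta_{j-1}\zeta_j^2\zeta_{j+1}=\kappa^2r_{j-1}r_j^2r_{j+1}\ge0$$
we get $r_{j-1}r_{j+1}=0$. So one of $v_{j-1},v_{j+1}$ equals $\pm h$, and it is not orthogonal to $v_j$. This contradiction shows that $\zeta_1=\zeta_3=0$. But then $v_1=v_3=f_1$, contrary to $v_1^{\mathrm T}v_3\le0$. ∎

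## 5 Failure of Finite Termination

In both constructions below, $x_k$ tends to a vertex of $P$, while $p_k$ visits the edges at that vertex in turn. We find sequences that satisfy (1) and (2) for all $k$. By Lemma 2, they are infinite runs of Algorithm 1.

### 5.1 Four Objectives in Three Variables

**Theorem 4** *Let $m=4$, $n=3$ and $\eta>0$. There is a nonempty open set of data $(A,z_1,\dots,z_4)$ with $\|A-I\|<\eta$ that has the following property. For each of these problems, some run of Algorithm 1 with $B_0=I$ is infinite, and for some $L>0$,*
$$\operatorname{dist}(x_k,P)\ge\exp(-Lk^3)\qquad\forall k\ge1.$$

*Proof* We work in the normalized coordinates of Sect. 3. Let $e_0,e_1,e_2$ be an orthonormal basis, let $c_0,c_1,c_2\in(1/3,2/3)$, and let $\ell_0,\ell_1,\ell_2>0$. Subscripts of $e,c,\ell,\nu$ are read modulo $3$. Put
$$\nu_k=-(e_{k+1}+c_ke_{k+2}),\qquad P=\operatorname{conv}\{0,\ell_0\nu_0,\ell_1\nu_1,\ell_2\nu_2\},$$
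$$Y=\{b_0e_0+b_1e_1+b_2e_2:\ b_0,b_2\in(1,2),\ b_1\in(7,8)\}.$$
Let $D_0=Q_0Q_0^{\mathrm T}$, where the three columns of $Q_0$ lie in $\epsilon^2Y$. Throughout the proof $\epsilon>0$ is sufficiently small, and the constants in $O(\cdot)$ are absolute.

*Step 1: candidate directions.* For $\tau=(\tau_1,\tau_2,\dots)$ with $\tau_k\in[0,1]$, define
$$\epsilon_0=\epsilon,\qquad\epsilon_{k+1}=\frac{c_k\epsilon_k-\tau_{k+1}\epsilon_k^3}{1+c_{k+1}\epsilon_k},$$
$$U_k=e_k+\epsilon_k(c_ke_{k+1}-e_{k+2}),\qquad u_k=U_k/\|U_k\|.$$
Then $\epsilon_{k+1}=c_k\epsilon_k+O(\epsilon_k^2)$ and $1/4\le\epsilon_{k+1}/\epsilon_k\le2/3$. Moreover,
$$\nu_k^{\mathrm T}u_k=0,\qquad\nu_{k+1}^{\mathrm T}u_k=-c_{k+1}+O(\epsilon_k),\qquad\nu_{k+2}^{\mathrm T}u_k=-1+O(\epsilon_k).\tag{8}$$
So $u_k\in N(p)$ for all $p\in[0,\ell_k\nu_k]$. For $k\ge1$, direct calculation gives
$$U_{k-1}^{\mathrm T}U_k=\tau_k\epsilon_{k-1}^3,\qquad U_{k-1}^{\mathrm T}U_{k+1}=-\epsilon_{k-1}+c_{k+1}\epsilon_{k+1}-c_{k-1}\epsilon_{k-1}\epsilon_{k+1}.$$
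Thus $\delta_k=u_{k-1}^{\mathrm T}u_k$ and $\beta_k=-u_{k-1}^{\mathrm T}u_{k+1}$ satisfy
$$0\le\delta_k=O(\epsilon_k^3),\qquad\beta_k=(1-c_0c_1c_2)\epsilon_{k-1}+O(\epsilon_k^2)\ge\tfrac32\epsilon_{k+1}.\tag{9}$$
The last inequality uses $\frac{19}{27}\cdot\frac94>\frac32$.

*Step 2: the matrices.* Put $Q_{k+1}=\Pi_{u_k}Q_k$ and $D_k=Q_kQ_k^{\mathrm T}$. Follow one column $q_k$ of $Q_k$, and put $\sigma_k=u_k^{\mathrm T}q_k$, so that $q_{k+1}=q_k-\sigma_ku_k$. If $q_0=\epsilon^2\sum_jb_je_j$, then
$$q_1=\epsilon^2(b_1e_1+b_2e_2+O(\epsilon)),\qquad q_2=\epsilon^2(b_2e_2+O(\epsilon)),$$
and $\sigma_j=\epsilon^2(b_j+O(\epsilon))$ for $j\le2$. We claim that for $k\ge1$,
$$\sigma_{k+1}\ge\epsilon_k\sigma_k>0,\qquad q_{k+1}=\sigma_{k+1}(e_{k+1}+O(\epsilon_k)).\tag{10}$$

This holds for $k=1$. Let $k\ge2$, and assume only that $\sigma_k\ge\epsilon_{k-1}\sigma_{k-1}>0$. Since $u_j^{\mathrm T}q_{j+1}=0$ for all $j$, we have
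$$u_k^{\mathrm T}q_{k+1}=0,\qquad u_{k-1}^{\mathrm T}q_{k+1}=-\sigma_k\delta_k,$$
$$u_{k-2}^{\mathrm T}q_{k+1}=\sigma_k\beta_{k-1}-\sigma_{k-1}\delta_{k-1}=\sigma_k(\beta_{k-1}+O(\epsilon_k^2)).$$
The vectors $u_{k-2},u_{k-1},u_k$ differ by $O(\epsilon_k)$ from $e_{k+1},e_{k+2},e_k$. Hence
$$q_{k+1}=\sigma_k\beta_{k-1}(e_{k+1}+O(\epsilon_k)),$$
and (9) yields (10). This also shows that $\sigma_{k+1}=O(\epsilon_k\sigma_k)$ for $k\ge2$. Consequently $\|Q_k\|=O(\epsilon_k^2)$ for all $k$.

Now put
$$w_k=W(D_k,u_k)=Q_{k+1}\sum_{j\ge0}(Q_{k+1}^{\mathrm T}Q_{k+1})^j\,Q_k^{\mathrm T}u_k=O(\epsilon_k^4).\tag{11}$$
The entries of $Q_{k+1}^{\mathrm T}Q_{k+1}$ and of $Q_k^{\mathrm T}u_k$ are positive. So $w_k$ is a positive combination of the columns of $Q_{k+1}$. For $k\ge1$, each column satisfies (10) and $|u_{k-1}^{\mathrm T}q_{k+1}|=\sigma_k\delta_k=O(\epsilon_k^2\sigma_{k+1})$. With $\omega_k=u_{k+1}^{\mathrm T}w_k>0$, we obtain
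$$w_k=\omega_k(e_{k+1}+O(\epsilon_k)),\qquad u_{k-1}^{\mathrm T}w_k=O(\epsilon_k^2\omega_k)\qquad(k\ge1).\tag{12}$$
Likewise, $w_0=\omega_0(\bar b_1e_1+\bar b_2e_2+O(\epsilon))$ for some $\omega_0>0$, $\bar b_1\in(7,8)$ and $\bar b_2\in(1,2)$.

*Step 3: matching consecutive iterations.* For $k\ge1$, let
$$\xi_k=u_k+w_k+\bar\pi_k\nu_k,$$
where $\bar\pi_k$ is the unique number for which $u_{k-1}^{\mathrm T}\xi_k=0$. By (8), (9) and (11), $\xi_k=u_k+O(\epsilon_k^3)$.

For $k\ge0$, the vectors $\nu_k$ and $\xi_{k+1}=e_{k+1}+O(\epsilon_k)$ form a uniformly well-conditioned basis of the plane $u_k^\perp$. So there are unique numbers $\pi_k,\rho_k$ with
$$w_k+\pi_k\nu_k=\rho_k\xi_{k+1},\tag{13}$$
and both are $O(\epsilon_k^4)$. They are positive. For $k=0$, this follows from
$$\pi_0=\omega_0(\bar b_2/c_0+O(\epsilon)),\qquad\rho_0=\omega_0(\bar b_1-\bar b_2/c_0+O(\epsilon)).$$
For $k\ge1$, (12) gives $\rho_k=\omega_k(1+O(\epsilon_k))>0$. Multiplying (13) by $u_{k-1}^{\mathrm T}$ then gives
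$$(c_k+O(\epsilon_k))\,\pi_k=\omega_k(\beta_k+O(\epsilon_k^2))>0.$$

For $k\ge1$, define
$$\tau_k'=-\rho_k\,u_{k-1}^{\mathrm T}\xi_{k+1}\,\|U_{k-1}\|\,\|U_k\|/\epsilon_{k-1}^3.$$
Since $-u_{k-1}^{\mathrm T}\xi_{k+1}=\beta_k+O(\epsilon_k^3)$, we have $0<\tau_k'=O(\epsilon_k^2)$, so $\tau_k'\in[0,1]$. Also $\tau_k'$ is a continuous function of $\tau_1,\dots,\tau_{k+1}$. By Lemma 1, we can choose $\tau$ with $\tau'=\tau$.

For this choice, $\delta_k=-\rho_ku_{k-1}^{\mathrm T}\xi_{k+1}$. By (13), $u_k+w_k+\pi_k\nu_k$ is then orthogonal to $u_{k-1}$, which means that $\pi_k=\bar\pi_k$. Put $\xi_0=u_0+w_0+\pi_0\nu_0$ and
$$t_0=\min_i\ell_i,\qquad t_{k+1}=\rho_kt_k,\qquad x_k=t_k\xi_k,\qquad p_k=t_k\pi_k\nu_k\in[0,\ell_k\nu_k].$$
Then (1) holds for every $k$, and (13) gives (2). So the run is infinite.

By (10), $\sigma_{k+1}\ge\epsilon4^{-k}\sigma_k$ for $k\ge1$. By (11), $\omega_k\ge\sigma_k\sigma_{k+1}$. Thus $\rho_k\ge\exp(-L'(k+1)^2)$ for some $L'$. The lower bound on the distance follows from (7).

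*Step 4: openness.* Fix data as above with $c_i=1/2$ and $Q_0$ invertible. The cosine of the angle between $\nu_i$ and $\nu_{i+1}$ is
$$c_i\big/\sqrt{(1+c_i^2)(1+c_{i+1}^2)}.$$
At $c_i=1/2$, its logarithm has differential $\frac45\,\mathrm d\ln c_i-\frac15\,\mathrm d\ln c_{i+1}$. These three differentials are independent. By the inverse function theorem, every nearby tetrahedron has the above form after a translation, with nearby $c_i,\ell_i$ and a nearby orthonormal basis.

Every symmetric $D$ near $D_0$ equals $QQ^{\mathrm T}$ with $Q=D^{1/2}D_0^{-1/2}Q_0$ near $Q_0$. So the construction covers an open set of normalized data. Undoing the normalization gives an open set of problems with $B_0=I$ and $A=I-D=I+O(\epsilon^4)$. ∎

### 5.2 Three Objectives in Six Variables

For three objectives, we first solve the recursion to leading order in $D_k$. In this solution, one iteration acts as an orthogonal map $R$ combined with a change of scale.

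**Lemma 5** *For every sufficiently small $\theta>0$, there are an orthogonal matrix $R$ and a symmetric matrix $M_*$ of order $6$, a unit vector $f$ and a vector $\nu$, such that*
$$R^2\nu=\nu,\qquad f^{\mathrm T}\nu=0,\qquad f^{\mathrm T}R\nu=-1,\qquad\nu^{\mathrm T}R\nu\ne0,\tag{14}$$
$$R^{\mathrm T}\Pi_fM_*\Pi_fR=\theta M_*,\qquad\Pi_fM_*f=Rf-\theta^2\nu.\tag{15}$$

*Proof* Put $c=\sqrt{\theta(1+\theta^2)}$ and
$$\gamma_0=1,\qquad\gamma_1=0,\qquad\gamma_2=-\theta^2,\qquad\gamma_3=-c\theta(1-\theta),$$
$$\gamma_4=-c\gamma_3-\theta^2\gamma_2,\qquad\gamma_5=c-c\gamma_4-\theta^2\gamma_3.$$
The matrix $\Gamma=(\gamma_{|i-j|})_{i,j=0}^5$ tends to $I$ as $\theta\to0$. So it is the Gram matrix of a basis $f_0,\dots,f_5$ of $\mathbb R^6$. Define
$$f_6=f_0+cf_1+\theta^2f_2-\theta^2f_4-cf_5.\tag{16}$$
Substitution gives $f_6^{\mathrm T}f_j=\gamma_{6-j}$ for $j=1,\dots,5$. Hence $(f_6+f_0)^{\mathrm T}f_j$ is invariant under $j\mapsto6-j$, and (16) gives $(f_6+f_0)^{\mathrm T}(f_6-f_0)=0$. So $f_1,\dots,f_6$ also has Gram matrix $\Gamma$, and $Rf_j=f_{j+1}$ defines an orthogonal map. Put $f=f_0$ and $f_j=R^jf$ for all $j\in\mathbb Z$. Then (16) remains true after any shift of the subscripts.

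Define $\nu$ by $\nu^{\mathrm T}f_j=0$ for $j=0,2,4$ and $\nu^{\mathrm T}f_j=-1$ for $j=1,3,5$. Sequences of period two satisfy the recurrence (16), so $\nu^{\mathrm T}f_j$ has period two on $\mathbb Z$. This proves the first three relations in (14). Since $\Gamma^{-1}=2I-\Gamma+O(\theta)$ and $c\ge\sqrt\theta$,
$$\nu^{\mathrm T}R\nu=\sum_{i\text{ odd},\ j\text{ even}}(\Gamma^{-1})_{ij}=-c+O(\theta)\ne0.$$

Let $S=\Pi_fR$ and $v_j=S^jf$. We have $Sf_{-2}=f_{-1}$ and $Sf_{-1}=0$, and
$$v_0=f_0,\qquad v_1=f_1,\qquad v_2=f_2+\theta^2f_0,$$
$$v_3=f_3+\theta^2f_1-\gamma_3f_0,\qquad v_4=f_4+\theta^2f_2-\gamma_3f_1+c\gamma_3f_0.$$
Thus $f_{-2},f_{-1},v_0,\dots,v_3$ is a basis. Shifting (16) by $-2$ gives
$$v_4+cv_3-c\theta v_1-\theta^2v_0=f_{-2}+cf_{-1}.\tag{17}$$
Put
$$\mu_0=-\frac{c(1-\theta)}\theta,\quad\mu_1=1+\theta^2,\quad\mu_2=0,\quad\mu_3=\theta^2(1+\theta^2),\quad\mu_4=c\theta^3(1-\theta).$$
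The matrix $(\theta^{\min\{i,j\}}\mu_{|i-j|})_{i,j=0}^4$ annihilates $(-\theta^2,-c\theta,0,c,1)^{\mathrm T}$. Indeed, the product is $(r_0,r_1,0,-\theta r_1,-\theta^2r_0)^{\mathrm T}$, where
$$r_0=-\theta^2\mu_0-c\theta\mu_1+c\mu_3+\mu_4=0,\qquad r_1=-\theta^2\mu_1-c\theta^2\mu_0+\theta\mu_3=0.$$

Define the symmetric matrix $M_*$ by $M_*f_{-2}=M_*f_{-1}=0$ and
$$v_i^{\mathrm T}M_*v_j=\theta^{\min\{i,j\}}\mu_{|i-j|}\qquad(0\le i,j\le3).$$
By (17) and the preceding calculation, this formula holds for $0\le i,j\le4$. Evaluation on the basis gives $S^{\mathrm T}M_*S=\theta M_*$, which is the first identity in (15).

Finally, let $\psi=f-\theta^2R^{\mathrm T}\nu$. For $|j|\le5$, the product $\psi^{\mathrm T}f_j$ equals $\gamma_{|j|}+\theta^2$ if $j$ is even and $\gamma_{|j|}$ if $j$ is odd. Hence $\psi^{\mathrm T}f_{-2}=\psi^{\mathrm T}f_{-1}=0$, and $\psi^{\mathrm T}v_j=\mu_{j+1}$ for $j=0,\dots,3$. The vector $S^{\mathrm T}M_*f$ has the same products with the basis. So $S^{\mathrm T}M_*f=\psi$, which is the second identity in (15). ∎

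To obtain an exact run, we use a version of the Lyapunov–Perron argument [18]. It needs no information about the spectrum of the linearization.

**Lemma 6** *Let $\theta\in(0,1)$. Let $\Phi$ and $\Xi$ be smooth maps from a neighborhood of the origin of $\mathbb R^d\times\mathbb R\times\mathbb R^n$ to $\mathbb R^d$ and $\mathbb R^n$, respectively, with $\Phi(0,0,0)=0$. For all small $\epsilon>0$ and $\epsilon_k=\epsilon\theta^k$, the system*
$$\zeta_{k+1}=\Phi(\zeta_k,\epsilon_k,\epsilon_{k+1}\xi_{k+1}),\qquad\xi_k=\Xi(\zeta_k,\epsilon_k,\epsilon_{k+1}\xi_{k+1})\qquad(k\ge0)$$
*has a solution with $\zeta_k=O(\epsilon)$ and $\xi_k=O(1)$, uniformly in $k$ and $\epsilon$.*

*Proof* Let $T$ be the derivative of $\Phi$ in its first argument at the origin. Choose $\vartheta\in(\theta,1)$ different from the moduli of the eigenvalues of $T$. Split each $h\in\mathbb R^d$ as $h^-+h^+$ along the spectral subspaces for moduli below and above $\vartheta$.

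For sequences, put $\|h\|_\vartheta=\sup_k\vartheta^{-k}\|h_k\|$ and
$$(\mathcal Gh)_k=\sum_{0\le j<k}T^{k-1-j}h_j^--\sum_{j\ge k}T^{k-1-j}h_j^+.$$
Then $(\mathcal Gh)_{k+1}=T(\mathcal Gh)_k+h_k$. Comparison with geometric series gives $\|\mathcal Gh\|_\vartheta\le C_1\|h\|_\vartheta$.

Let $C_0=\|\Xi(0,0,0)\|+1$ and $h_k=\Phi(\zeta_k,\epsilon_k,\epsilon_{k+1}\xi_{k+1})-T\zeta_k$. If $\zeta_k$ and $\epsilon$ are small and $\|\xi_{k+1}\|\le C_0$, then $\|h_k\|\le C_2(\|\zeta_k\|^2+\epsilon_k)$. Consider
$$X=\{(\zeta,\xi):\ \|\zeta_k\|\le2C_1C_2\epsilon\vartheta^k,\ \|\xi_k\|\le C_0\ \ \forall k\}.$$
For small $\epsilon$, we have $\|h\|_\vartheta\le2C_2\epsilon$ on $X$. So the map
$$(\zeta,\xi)\mapsto\big(\mathcal Gh,\ (\Xi(\zeta_k,\epsilon_k,\epsilon_{k+1}\xi_{k+1}))_k\big)$$
sends $X$ into $X$. Each series $(\mathcal Gh)_k$ converges uniformly on $X$, so the map is continuous in the product topology. Lemma 1 gives a fixed point, which solves the system. ∎

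**Theorem 5** *Let $m=3$, $n=6$ and $\eta>0$. There is a problem (QMOP) with $\|A-I\|<\eta$ on which some run of Algorithm 1 with $B_0=I$ is infinite and satisfies*
$$\ln\operatorname{dist}(x_k,P)=\tfrac12k^2\ln\theta+O(k)$$
*for some $\theta\in(0,1)$.*

*Proof* We again use normalized coordinates. Fix the objects of Lemma 5, and put
$$P=\operatorname{conv}\{0,\nu,R\nu\},\qquad\Sigma=\{u:\|u\|=1,\ u^{\mathrm T}\nu=0\}.$$
By (14), $RP=P$. Moreover, every $u\in\Sigma$ near $f$ belongs to $N(p)$ for all $p\in[0,\nu]$.

Consider the equation
$$R^{\mathrm T}(\pi\nu+\omega)=\rho\,(u'+h)\tag{18}$$
for the unknowns $(\pi,\rho,u')\in\mathbb R\times\mathbb R\times\Sigma$. At $(\omega,h)=(Rf-\theta^2\nu,0)$, it has the solution $(\theta^2,1,f)$. Variations of $\rho$ and $u'$ span $\nu^\perp$, and $R^{\mathrm T}\nu\notin\nu^\perp$ by (14). By the implicit function theorem, (18) locally determines $\pi,\rho,u'$ as smooth functions of $(\omega,h)$.

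For $u\in\Sigma$ near $f$, symmetric $M$ near $M_*$, and small $\epsilon$ and $h$, put
$$\omega=(I-\epsilon\Pi_uM\Pi_u)^{-1}\Pi_uMu.$$
Solve (18), and define
$$\Phi((u,M),\epsilon,h)=\big(u',\ \theta^{-1}R^{\mathrm T}\Pi_uM\Pi_uR\big),\qquad\Xi((u,M),\epsilon,h)=\pi\nu+\omega.$$
By (15), $\Phi((f,M_*),0,0)=(f,M_*)$.

Apply Lemma 6 in local coordinates centered at $(f,M_*)$. It gives $(\hat u_k,M_k)=(f,M_*)+O(\epsilon)$, bounded $\xi_k$, and numbers $\pi_k=\theta^2+O(\epsilon)$ and $\rho_k=1+O(\epsilon)$ such that
$$\epsilon_k\xi_k=\epsilon_k\pi_k\nu+W(\epsilon_kM_k,\hat u_k),\tag{19}$$
$$R^{\mathrm T}\xi_k=\rho_k(\hat u_{k+1}+\epsilon_{k+1}\xi_{k+1}),\qquad\theta M_{k+1}=R^{\mathrm T}\Pi_{\hat u_k}M_k\Pi_{\hat u_k}R.\tag{20}$$
Put $t_0=1$, $t_{k+1}=\epsilon_k\rho_kt_k$ and
$$u_k=R^k\hat u_k,\qquad p_k=t_k\epsilon_k\pi_kR^k\nu,$$
$$x_k=t_kR^k(\hat u_k+\epsilon_k\xi_k),\qquad D_k=\epsilon_kR^kM_kR^{-k}.$$
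For small $\epsilon$ we have $D_k\prec I$, $t_k>0$, $p_k\in[0,R^k\nu]$ and $u_k\in N(p_k)$. Now (19) gives (1), and (20) gives (2). So the run is infinite.

By (7), $t_k\le\operatorname{dist}(x_k,P)\le\|x_k\|\le2t_k$. Since
$$t_k=\epsilon^k\theta^{k(k-1)/2}\prod_{j<k}\rho_j,$$
the stated rate follows. Undoing the normalization gives $B_0=I$ and $A=I-D_0=I+O(\epsilon)$. ∎

### 5.3 Consequences

**Corollary 1** *For fixed $m$, Algorithm 1 terminates on (QMOP) in all dimensions and for all data if and only if $m\le2$. For fixed $n$, it terminates for all numbers of objectives and all data if and only if $n\le2$.*

*Proof* Sufficiency follows from Theorems 2 and 3 and the case in which $P$ is a point. The runs of Theorems 4 and 5 are unchanged if we add objectives with minimizers in $P$. They are also unchanged if we append zero coordinates to $x_0$ and the $z_i$, and an identity block to $H_0$. This gives all negative entries of Table 1. ∎

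**Remark 3** An estimate $\|x_{k+j}-x^*\|=O(\|x_k-x^*\|^q)$ with fixed $j\ge1$ and $q>1$ forces doubly exponential decay of the error. The runs in Theorems 4 and 5 satisfy no such estimate. So the $n$-step quadratic convergence of scalar variable metric methods [13, 14] fails for MOPs, even with quadratic objectives. Also, the iteration is continuous outside $P$. On these problems, for every $k$, a nonempty open set of starting points therefore needs more than $k$ iterations.

**Remark 4** For $m=1$ and exact line search, the well-defined members of the Broyden family generate the same iterates [14]. This also fails for MOPs. In Theorem 4 we have $D_0\succ0$. The symmetric rank-one update is
$$D_{k+1}=D_k-\frac{D_ku_ku_k^{\mathrm T}D_k}{u_k^{\mathrm T}D_ku_k}.$$
As is classical, it preserves $0\preceq D_k\prec I$ and lowers the rank by one whenever $D_ku_k\ne0$. If $D_ku_k=0$, then $x_{k+1}=p_k$ by (3). So this update stops within four iterations on the data for which BFGS never stops.

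## 6 Conclusions

We have studied quadratic termination for the variable metric method with one common BFGS matrix, on the problems where such a matrix can be exact. The main findings are as follows.

1. The method always terminates for two objectives, for two variables, and for $m=n=3$. For two objectives without jumps, the sharp iteration bound is $2n-1$ in place of the scalar bound $n$.
2. It can run forever for $m\ge4$, $n\ge3$ and for $m=3$, $n\ge6$, however close the initial matrix is to the Hessian.
3. Every infinite run converges Q-superlinearly, but it need not have any order greater than one.

Three questions remain open. We have not decided the cases $m=3$, $n\in\{4,5\}$. We do not know whether the number of jumps for two objectives is bounded in terms of $n$ alone. We also do not know whether the nonterminating starting points always form a set of measure zero.
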